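\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\title{\bf Sharp Worst-Case Bounds for Decentralized Strategies in Backward Linear-Quadratic Mean Field Games and Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
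\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\begin{document}

\maketitle

\noindent{\bf Abstract:}\quad Si and Shi studied exact decentralized equilibria and social optima for $N$ identical agents governed by linear backward stochastic differential equations, where the integrand $z$ of an agent's private noise enters its generator. We determine how much such strategies can lose against full information. Let the quadratic weights be nonnegative, let each agent track $\gamma$ times the state average, and put $\lambda=|1-\gamma|$. For every $N\geqslant2$, the supremum over all other data of the ratio of the decentralized to the centralized social optimum is $1+\frac{N-1}{N^2}(\lambda-\lambda^{-1})^2$, which is infinite at $\gamma=1$. Without $z$ in the generator and the cost, the supremum is $1+(N-1)(\lambda-1)^2/(N+\lambda-1)^2$, which is at most $N/(N-1)$ for $0\leqslant\gamma\leqslant2$. In this range of $\gamma$ we also compute both suprema for every fixed pattern of linear observations of the noises in which no private noise is known exactly to all agents. They depend only on how many agents know each noise exactly. In the game with $\gamma\neq N$, a full-information deviation improves on a symmetric decentralized equilibrium by a factor of at most $1+(N-1)\gamma^2/(N-\gamma)^2$, and no choice of decentralized strategies improves the resulting worst-case guarantee on the Nash error. Scalar systems suffice for all the lower bounds.

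\vspace{2mm}

\noindent{\bf Keywords:}\quad Mean field game, mean field team, backward stochastic differential equation, finite population, price of decentralization, Hoeffding decomposition

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49N80, 91A23, 93A14

\section{Introduction}

Mean field games \cite{HMC06,LL07} and mean field teams \cite{HCM12} describe many agents who interact through an average, and they lead to strategies that use private information only. Such strategies are usually justified by showing that, for a fixed system, little is lost against full information as the number $N$ of agents grows. For forward linear-quadratic (LQ) systems the loss per agent is $O(1/N)$; see Arabneydi and Mahajan \cite{AM16} and Huang and Yang \cite{HY21a,HY21b}. Jackson and Lacker \cite{JL23} proved non-asymptotic bounds of this order for forward problems with convex costs. These estimates are additive, and their constants depend on the data.

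In hedging and in problems with recursive utility the terminal state is prescribed, so the state solves a backward stochastic differential equation (BSDE) \cite{PP90}. The backward LQ problem was solved by Lim and Zhou \cite{LZ01}. Approximate equilibria of large backward populations were obtained in \cite{HWW16,SS24}, and propagation of chaos for mean field BSDEs is studied in \cite{GHW26}.

For small or moderate $N$ one can instead optimize exactly within the decentralized class. Wang et al. \cite{WZFL23} did this for forward systems. Si and Shi \cite{SS25} did it for backward systems, and emphasized two features of their work: the population size is arbitrary, and the generator contains a term $Cz_k$, where $z_k$ is the integrand of the private noise. Their comparison with centralized controls, however, is made only for $C=0$ and $N\to\infty$, where an $O(N^{-1/2})$ estimate is quoted. It therefore says nothing about the quality of the strategies when either of the two features is present.

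This paper finds the best guarantees that hold at a given $N$ for all coefficients, and shows that the term $Cz_k$ changes them. The agents are identical and the weights are nonnegative throughout. When each agent tracks $\gamma x^{(N)}$, where $x^{(N)}$ is the state average, the results are as follows.
\begin{itemize}
\item With $\lambda=|1-\gamma|$, the worst-case ratio of the decentralized to the centralized social optimum equals
$$
1+\frac{N-1}{N^2}\Big(\lambda-\frac1\lambda\Big)^2\quad\text{in general},\qquad
1+\frac{(N-1)(\lambda-1)^2}{(N+\lambda-1)^2}\quad\text{without $z$-terms}
$$
(Corollary \ref{cor:dec}). The second number never exceeds $N$. The first is unbounded as $|\gamma|\to\infty$ and is infinite in the consensus case $\gamma=1$.
\item Suppose the agents also observe fixed linear combinations of the noises, and $d_k$ other agents can recover the noise of agent $k$ exactly. For $\gamma\neq1$, the worst-case ratio is an explicit function of $d_1,\dots,d_N$ if $0\leqslant\gamma\leqslant2$ and all $d_k\leqslant N-2$, and also if $\lambda>1$ and all $d_k\leqslant(N-1)/\lambda^4$. In the other cases with $\gamma\neq1$ we determine it up to $O(N^{-2})$. For $\gamma=1$ it is infinite as soon as one agent misses one private noise (Theorem \ref{thm:team}). Without $z$-terms we find it exactly in all cases (Theorem \ref{thm:neutral}).
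\item In the game, let $\gamma\neq N$ and $\nu=(N-1)\gamma^2/(N-\gamma)^2$. A full-information deviation improves on a symmetric decentralized equilibrium by a factor of at most $1+\nu$, and of at most $(1+\sqrt{1+\nu})/2$ without $z$-terms. Both factors are sharp. The lower bound behind the first one applies to every decentralized profile (Theorems \ref{thm:gameup} and \ref{thm:gamelow}).
\end{itemize}
The extremal systems depend on $N$ and on the desired accuracy, so the lower bounds are consistent with convergence for a fixed system.

Cost ratios are an established way to compare information structures. We mention the price of information of Ba\c{s}ar and Zhu \cite{BZ11}, the competitive ratios of \cite{PY91,FLJ13}, and, for the loss due to competition, the price of anarchy of \cite{CGT19}. Our upper bounds use the decomposition of Hoeffding \cite{H48,ES81}. The first constant above is a ratio of an arithmetic to a harmonic mean, as in the Kantorovich inequality. Our examples reduce to static quadratic teams in the sense of Radner \cite{R62}, and their mechanism resembles asset specialization in portfolio games \cite{LZ19}. To our knowledge the sharp constants, and their dependence on the term $Cz_k$, are new.

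Section 2 sets up the model and the two problems. Section 3 treats the game and Section 4 treats the team. Section 5 evaluates the constants numerically, and Section 6 concludes.

\section{Problem formulation}

Fix integers $M\geqslant N\geqslant2$. Let $W=(W_1,\dots,W_M)$ be a standard Brownian motion on its canonical space over $[0,T]$. The augmented filtrations of $W$ and $W_k$ are $\{\F_t\}$ and $\{\F^k_t\}$. For $k\leqslant N$, $W_k$ is the private noise of agent $\A_k$. The remaining components, if any, serve only as observation noise. We write $L^2_\F(0,T;\R^n)$ for the square-integrable progressively measurable processes, with norm $\|\cdot\|$. For a deterministic matrix function $S\geqslant0$ we put $|v|_S^2=v^\top Sv$ and $\|v\|_S^2=\E\int_0^T|v(t)|^2_{S(t)}dt$. Coordinate vectors are denoted by $e_k$.

The state $x_k\in\R^n$ of $\A_k$ solves
\begin{equation}\label{state}
\left\{\begin{aligned}
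dx_k&=\big(Ax_k+Bu_k+Cz_{kk}+f\big)dt+\sum_{j=1}^Mz_{kj}\,dW_j,\\
x_k(T)&=\xi_k.
\end{aligned}\right.
\end{equation}
With $x^{(N)}=\frac1N\sum_{k=1}^Nx_k$, the cost of $\A_k$ under the profile $u=(u_1,\dots,u_N)$ is
\begin{equation}\label{cost}
\begin{aligned}
\J_k(u)={}&\big\|x_k-\Gamma_1x^{(N)}-\eta_1\big\|_Q^2+\|u_k\|_R^2+\|z_{kk}\|_H^2+\sum_{j\neq k}\|z_{kj}\|_{H'}^2\\
&+\big|x_k(0)-\Gamma_0x^{(N)}(0)-\eta_0\big|_G^2,
\end{aligned}
\end{equation}
and the social cost is $\J_{soc}=\sum_{k=1}^N\J_k$.

\begin{Assumption}\label{A1}
(i) $A,B,C,\Gamma_1,Q,R,H,H'$ are bounded, measurable and deterministic, $f,\eta_1\in L^2(0,T;\R^n)$, and $\Gamma_0,\eta_0,G$ are constant.

(ii) $Q,R,H,H',G$ are symmetric and positive semidefinite.

(iii) $\xi_k=\Xi(W_k)$ for one square-integrable path functional $\Xi$.
\end{Assumption}

A \emph{system} is a choice of horizon, dimensions and data satisfying Assumption \ref{A1}. It is \emph{neutral} if $C=0$ and $H'=H$, so that an agent treats its own noise like any other. Systems without $z$-terms ($C=H=H'=0$) are neutral.

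The centralized control set is $\U^c=L^2_\F(0,T;\R^l)$, and the decentralized set $\U^d_k$ consists of its $\{\F^k_t\}$-progressive elements. For $u_k\in\U^c$, equation (\ref{state}) has a unique square-integrable solution \cite{PP90}, and $x_k(0)$ is deterministic.

\begin{Remark}
If $u_k\in\U^d_k$, then $z_{kj}=0$ for $j\neq k$, and (\ref{state})--(\ref{cost}) is the model of \cite{SS25} without the factor $\frac12$. Under centralized controls the integrands $z_{kj}$ are unavoidable. We keep only the private one in the generator, and allow any weight $H'\geqslant0$ on the others. Condition (iii) makes the agents identical. Equality in law of the $\xi_k$ would not do so when $C\neq0$, as $\xi_1=W_1(T)$ and $\xi_2=-W_2(T)$ show.
\end{Remark}

An \emph{observation pattern} is a family $\Ob=(O_1,\dots,O_N)$ of linear subspaces of $\R^M$ with $e_j\in O_j$. The control of $\A_j$ must then be progressive for the augmented filtration $\{\mathcal G^j_t\}$ of the processes $\langle v,W\rangle$, $v\in O_j$. Put
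$$
S_k=\{j\leqslant N:\ j\neq k,\ e_k\in O_j\},\qquad d_k=|S_k|,\qquad k=1,\dots,N.
$$
Thus $d_k$ other agents know $W_k$ exactly. Let $V^\Ob$ be the infimum of $\J_{soc}$ under $\Ob$. The choices $O_j=\R e_j$ and $O_j=\R^M$ give the decentralized value $V^d$ and the centralized value $V^c$.

As in \cite{SS25}, let $Q_\Gamma=Q\Gamma_1+\Gamma_1^\top Q-\Gamma_1^\top Q\Gamma_1$. We measure the coupling by a number $\mu\geqslant-1$.

\begin{Assumption}\label{A2}
$Q_\Gamma=-\mu P$ for a measurable matrix function $P$ with $0\leqslant P\leqslant Q$.
\end{Assumption}

For $\Gamma_1=\gamma I_n$ this holds with $P=Q$ and $\mu=(1-\gamma)^2-1$. The team results of \cite{SS25} assume $Q_\Gamma\leqslant0$, which corresponds to $\mu\geqslant0$. We also allow $\mu<0$, that is $0<\gamma<2$, where $\J_{soc}$ is still convex.

A \emph{symmetric decentralized equilibrium} is a profile $u^*$ such that each $u^*_k$ minimizes $\J_k(\cdot\,;u^*_{-k})$ over $\U^d_k$ and is the same functional of $W_k$ for all $k$. Here $u_{-k}$ denotes the controls of the other agents. We study two problems.

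\begin{Problem}(\textbf{PG})
Given $N$ and $\Gamma_1=\gamma I_n$, find the largest factor by which a deviation in $\U^c$ can reduce an agent's cost at a symmetric decentralized equilibrium.
\end{Problem}

\begin{Problem}(\textbf{PS})
Given $N$, $\Ob$ and $\mu$, find the least constant $\rho=\rho(\Ob,\mu)\geqslant1$ such that $V^\Ob\leqslant\rho V^c$ for all systems satisfying Assumption \ref{A2}, with $\rho=\infty$ if there is none. Find also the corresponding constant $\rho_0(\Ob,\mu)$ for neutral systems.
\end{Problem}

\section{Mean field game problem}

We begin with a decomposition that is used for both problems. A tuple $w=(x,u,z_1,\dots,z_M)$ of square-integrable progressive processes is a \emph{trajectory of $\A_k$} if it solves (\ref{state}) with $z_{kj}=z_j$. Affine combinations of trajectories of $\A_k$ are trajectories of $\A_k$. With $P$ as in Assumption \ref{A2}, define the seminorm
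$$
[w]_k^2=\|x\|_{Q-P}^2+\|u\|_R^2+\|z_k\|_H^2+\sum_{j\neq k}\|z_j\|_{H'}^2.
$$
In a neutral system it does not depend on $k$, and we write $[w]$, with bilinear form $[\cdot,\cdot]$. In such a system, a solution of (\ref{state}) with $f=0$ and terminal value $0$ is called a \emph{null trajectory}. It can be added to a trajectory of any agent.

For $I\subseteq\{1,\dots,M\}$, let $\E_I$ integrate out the paths $W_i$ with $i\notin I$. This operation preserves progressive measurability. On tuples we set
$$
\E_Iw=\big(\E_Ix,\ \E_Iu,\ (\one_{\{j\in I\}}\E_Iz_j)_{j\leqslant M}\big),\qquad w^I=\sum_{K\subseteq I}(-1)^{|I\setminus K|}\,\E_Kw.
$$
We call $w^I$ the $I$-component of $w$, and denote its state entry by $x^I$.

\begin{Lemma}\label{lem:H}
(i) We have $\E_Iw=\sum_{K\subseteq I}w^K$. Components with different index sets are orthogonal, entry by entry, for every seminorm $\|\cdot\|_S$.

(ii) If $w$ is a trajectory of $\A_k$ and $k\in I$, then so is $\E_Iw$.

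(iii) If the system is neutral, $w$ is a trajectory of $\A_k$ and $j\neq k$, then $w^{\{j\}}$ is an $\{\F^j_t\}$-adapted null trajectory with $x^{\{j\}}(0)=0$.
\end{Lemma}

\begin{proof}
The maps $\E_I$ are self-adjoint, and $\E_I\E_K=\E_{I\cap K}$. Let $\pi_i=\E_{\{1,\dots,M\}\setminus\{i\}}$. These are commuting orthogonal projections, and $w^I=\prod_{i\in I}(1-\pi_i)\prod_{i\notin I}\pi_i\,w$. This gives (i).

Next apply $\E_I$ to the integral form of (\ref{state}), using
$$
\E_I\int_t^Tz_j\,dW_j=\one_{\{j\in I\}}\int_t^T\E_Iz_j\,dW_j.
$$
This identity is clear for simple integrands and extends by the It\^o isometry. If $k\in I$ or $C=0$, it follows that $\E_Iw$ solves (\ref{state}) with terminal value $\E_I\xi_k$. This proves (ii). For $C=0$ and $j\neq k$, both $\E_{\{j\}}w$ and $\E_\emptyset w$ have terminal value $\E\xi_k$ and initial value $x(0)$. Their difference is $w^{\{j\}}$, which proves (iii).
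\end{proof}

In the rest of this section $\Gamma_1=\gamma I_n$ and $P=Q$. For $\gamma\neq N$ we put
$$
\delta=1-\frac\gamma N,\qquad\theta=\frac{\gamma}{N-\gamma},\qquad\nu=(N-1)\theta^2.
$$

\begin{Theorem}\label{thm:gameup}
Let Assumption \ref{A1} hold with $\Gamma_1=\gamma I_n$, $\gamma\neq N$, and let $u^*$ be a symmetric decentralized equilibrium. Then
\begin{equation}\label{gameup}
\J_k(u^*)\leqslant(1+\nu)\inf_{v\in\U^c}\J_k(v;u^*_{-k}),\qquad k=1,\dots,N.
\end{equation}
If the system is neutral, then $1+\nu$ can be replaced by $\frac12(1+\sqrt{1+\nu})$.
\end{Theorem}

\begin{proof}
Let $w_j^*$ be the equilibrium trajectories and $\tilde w_j=(w^*_j)^{\{j\}}$, with state entry $\tilde x_j=x_j^*-\E x_j^*$. For a trajectory $w$ of $\A_k$, let $F_k(w)$ be the cost (\ref{cost}) with the states of the other agents replaced by their means $\E x_j^*$. By symmetry, $F^*=F_k(w_k^*)$ and $a^2=\delta^2\|\tilde x_k\|_Q^2$ do not depend on $k$. By Lemma \ref{lem:H}(i),
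\begin{equation}\label{Fstar}
F^*\geqslant a^2+[\tilde w_k]_k^2.
\end{equation}

Let $v\in\U^c$ have trajectory $w$. Keeping only the components indexed by $\emptyset$ and by $\{1\},\dots,\{N\}$, we obtain
\begin{equation}\label{devcost}
\J_k(v;u_{-k}^*)\geqslant F_k(\E_{\{k\}}w)+\sum_{j\leqslant N,\,j\neq k}T_j,\qquad
T_j=\delta^2\big\|x^{\{j\}}-\theta\tilde x_j\big\|_Q^2+[w^{\{j\}}]_k^2.
\end{equation}
For $v\in\U_k^d$ equality holds and $w^{\{j\}}=0$, so that $\J_k(v;u^*_{-k})=F_k(w)+\nu a^2$. Hence $w_k^*$ minimizes $F_k$ over decentralized trajectories, and $\J_k(u^*)=F^*+\nu a^2$. For general $v$, Lemma \ref{lem:H}(ii) now gives $F_k(\E_{\{k\}}w)\geqslant F^*$. Since $a^2\leqslant F^*$, this proves (\ref{gameup}).

Now let the system be neutral. We may assume $F^*>0$, since otherwise $\J_k(u^*)=0$. By Lemma \ref{lem:H}(iii), $w^{\{j\}}$ is an admissible decentralized variation for agent $\A_j$. The first-order condition for $F_j$ at $w_j^*$ reads $\delta^2\langle\tilde x_j,x^{\{j\}}\rangle_Q+[\tilde w_j,w^{\{j\}}]=0$, or equivalently
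$$
\delta^2\big\langle\tilde x_j,\,x^{\{j\}}-\theta\tilde x_j\big\rangle_Q+[\tilde w_j,w^{\{j\}}]=-\theta a^2.
$$
The Cauchy--Schwarz inequality and (\ref{Fstar}) give $F^*T_j\geqslant\theta^2a^4$. With $s=a^2/F^*\in[0,1]$, (\ref{devcost}) yields
\begin{equation}\label{sratio}
\frac{\J_k(u^*)}{\J_k(v;u^*_{-k})}\leqslant\frac{1+\nu s}{1+\nu s^2}\leqslant\frac{1+\sqrt{1+\nu}}2.
\end{equation}
The last step holds because the middle expression is largest at $s=(1+\sqrt{1+\nu})^{-1}$, where it equals the right side.
\end{proof}

The lower bounds come from one family of scalar systems, in which the term $Cz_{kk}$, the running cost and the control act on three successive intervals.

\begin{Example}\label{ex}
For $\gamma\in\R$ and $c,r>0$, put $\sigma=(e^{c^2}-1)^{1/2}$ and $\mathcal E_k=\exp(-cW_k(1)-c^2/2)$. Take $n=l=1$, $T=3$, $A=f=H=H'=\eta_1=\Gamma_0=0$, and
$$
C=c\one_{[0,1)},\quad Q=\one_{[1,2)},\quad B=\one_{[2,3]},\quad R=r,\quad G=1,\quad\Gamma_1=\gamma,\quad\eta_0=\sigma,\quad\xi_k=\frac{\mathcal E_k-1}{\sigma}.
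$$
The \emph{neutral version} has the same data except that $C=0$ and $G=0$.
\end{Example}

The variables $1,\xi_1,\dots,\xi_N$ are orthonormal. For any profile define
$$
U_k=-\int_2^3u_k\,dt,\qquad Y_k=\E[U_k\mid\F_1],\qquad X_k=\xi_k+Y_k.
$$
On $[1,2]$ we have $x_k(t)=\xi_k+\E[U_k\mid\F_t]$, so $x_k(1)=X_k$. On $[0,1]$, It\^o's formula shows that $\exp(-cW_k(t)-c^2t/2)x_k(t)$ is a local martingale. It is a martingale because both factors have square-integrable suprema. Thus $x_k(0)=\E[\mathcal E_kX_k]$, that is,
\begin{equation}\label{x0}
x_k(0)-\eta_0=\E[\mathcal E_kY_k]=\E Y_k+\sigma\,\E[\xi_kY_k].
\end{equation}
In the neutral version the initial cost is absent and (\ref{x0}) is not needed. For large $c$, (\ref{x0}) makes it very expensive for an agent to change its exposure to its own noise. Exposure to the other noises does not affect $x_k(0)$.

Define the Nash error of a profile against centralized deviations by
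$$
\varepsilon(u)=\max_k\Big\{\J_k(u)-\inf_{v\in\U^c}\J_k(v;u_{-k})\Big\}.
$$
Inequality (\ref{gameup}) says that $\varepsilon(u^*)\leqslant\frac{\nu}{1+\nu}\J_1(u^*)$. We now show that no decentralized design can improve this guarantee.

\begin{Theorem}\label{thm:gamelow}
Let $N\geqslant2$ and $\gamma\neq N$.

(i) For every $\kappa<\nu/(1+\nu)$ there are $c,r>0$ such that Example \ref{ex} has a symmetric decentralized equilibrium $u^*$ with $\J_1(u^*)>0$, and
$$
\varepsilon(u)\geqslant\kappa\,\J_1(u^*)\qquad\text{for all }u\in\U_1^d\times\dots\times\U^d_N.
$$
In particular, the factor $1+\nu$ in (\ref{gameup}) is sharp.

(ii) For a suitable $r$, the neutral version attains the factor $\frac12(1+\sqrt{1+\nu})$.
\end{Theorem}

\begin{proof}
Let $Z$ be square-integrable and $\F_1$-measurable, and let $\tau\in\R$. Adding $-\tau Z\one_{[2,3]}$ to $u_k$ changes $\J_k$ by $2\tau\ell_k(Z)+\tau^2n_k(Z)$, where
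\begin{equation}\label{ell}
\begin{aligned}
\ell_k(Z)&=\E[\mathcal E_kY_k]\,\E[\mathcal E_kZ]+\E\big[\big(\delta(X_k-\gamma X^{(N)})+rY_k\big)Z\big],\\
n_k(Z)&=(\E[\mathcal E_kZ])^2+(\delta^2+r)\E Z^2.
\end{aligned}
\end{equation}
Optimizing in $\tau$ gives
\begin{equation}\label{test}
\ell_k(Z)^2\leqslant\varepsilon(u)\,n_k(Z).
\end{equation}

(i) Fix $r>0$ such that $\delta+r\neq0$ and $p:=\delta(1-\gamma)+r\neq0$.

\emph{Step 1: an equilibrium.} Consider $u_j=-Y_j\one_{[2,3]}$ with $Y_j=m+q\xi_j$ for all $j$. The derivative of the convex functional $\J_k$ in a direction $v\in\U_k^d$ is $2\ell_k(Z)$, where $Z=-\E[\int_2^3v\,dt\mid\F_1]$ is $\F_1^k$-measurable. On such $Z$, the functional $\ell_k$ is represented by an element of the span of $1$ and $\xi_k$. The profile is therefore an equilibrium if $\ell_k(1)=\ell_k(\xi_k)=0$, that is, if
$$
(m+\sigma q)+pm=0,\qquad\sigma(m+\sigma q)+\delta^2+(\delta^2+r)q=0.
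$$
For large $c$ these equations have the solution
$$
m=\frac{\delta^2}{\sigma p+(\delta^2+r)(1+p)/\sigma},\qquad q=-\frac{(1+p)m}{\sigma}.
$$
As $c\to\infty$, the numbers $m$, $q$ and $m+\sigma q$ tend to $0$. Hence this equilibrium $u^*$ satisfies
\begin{equation}\label{eqcost}
\J_1(u^*)=(m+\sigma q)^2+(1-\gamma)^2m^2+(1+\nu)\delta^2(1+q)^2+r(m^2+q^2)\longrightarrow(1+\nu)\delta^2.
\end{equation}

\emph{Step 2: arbitrary decentralized profiles.} Take a sequence $c\to\infty$ and decentralized profiles $u$ along which $\varepsilon(u)$ is bounded. Put $m_k=\E Y_k$ and $q_k=\E[\xi_kY_k]$. The choice $Z=\xi_k$ in (\ref{test}) gives
$$
\big|(\sigma^2+\delta^2+r)q_k+\sigma m_k+\delta^2\big|=O(\sigma),\qquad\text{so}\qquad|q_k|=O\Big(\frac{1+|m_k|}{\sigma}\Big).
$$
The choice $Z=1-\xi_k/\sigma$, for which $\E[\mathcal E_kZ]=0$, then gives
$$
\big|(\delta+r)m_k-\delta\gamma m^{(N)}\big|=O\Big(1+\frac{|q_k|}\sigma\Big)=O\Big(1+\frac{|m_k|}{\sigma^2}\Big).
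$$
The linear map of $(m_1,\dots,m_N)$ on the left has the nonzero eigenvalues $\delta+r$ and $p$. Hence all $m_k$ are bounded, and all $q_k\to0$.

Finally take $Z=\sum_{j\neq k}\xi_j$. Since $Y_j$ is $\F^j_1$-measurable for each $j$,
\begin{equation}\label{cross}
\ell_k(Z)=-\frac{\delta\gamma}N\sum_{j\neq k}(1+q_j),\qquad n_k(Z)=(\delta^2+r)(N-1).
\end{equation}
Because $(N-1)\gamma^2/N^2=\nu\delta^2$, (\ref{test}) gives $\liminf\varepsilon(u)\geqslant\nu\delta^4/(\delta^2+r)$. The sequence was arbitrary. With (\ref{eqcost}) we conclude that
$$
\liminf_{c\to\infty}\ \inf_{u\text{ decentralized}}\ \frac{\varepsilon(u)}{\J_1(u^*)}\geqslant\frac\nu{1+\nu}\cdot\frac{\delta^2}{\delta^2+r}.
$$
Choosing first $r$ small and then $c$ large proves (i).

(ii) In the neutral version the terms containing $\mathcal E_k$ disappear from (\ref{ell}). Put $s=r/(\delta^2+r)$. The argument of Step 1 shows that $m=0$, $q=s-1$ is an equilibrium, and its cost is $\delta^2s(1+\nu s)$. By (\ref{cross}), a deviation gains $\nu\delta^2s^2(1-s)$ and so has cost $\delta^2s(1+\nu s^2)$. Choose $r$ with $s=(1+\sqrt{1+\nu})^{-1}$. Then equality holds throughout (\ref{sratio}).
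\end{proof}

\section{Mean field social optima problem}

\subsection{The worst-case ratio with $z$ in the generator}

For $\mu\geqslant-1$ write
$$
D_s=N+\mu s\quad(0\leqslant s\leqslant N),\qquad\phi(s)=1+\frac\mu{D_s}=\frac{D_{s+1}}{D_s}\quad(0\leqslant s\leqslant N-1).
$$
The function $\phi$ is nonincreasing. It is positive, except that $\phi(N-1)=0$ when $\mu=-1$. Given a pattern and $b\geqslant1$, put
$$
\Phi(b)=\sup_{r>0}\ \frac{\frac1N\sum_{k=1}^N\phi\big(\frac{d_k}{1+br}\big)}{\phi\big(\frac{N-1}{1+r}\big)}\ \geqslant1.
$$
For $\mu>-1$ we also put $\beta=\beta_+/\beta_-\geqslant1$, where
$$
(\beta_-,\beta_+)=(1,\,D_2/N)\quad\text{if }\mu\geqslant0,\qquad(\beta_-,\beta_+)=(D_N/D_{N-2},\,1)\quad\text{if }\mu<0.
$$

\begin{Theorem}\label{thm:team}
Let $N\geqslant2$ and let $\Ob$ be an observation pattern.

(i) Suppose that $-1<\mu\leqslant0$ and all $d_k\leqslant N-2$, or that $\mu>0$ and all $d_k\leqslant(N-1)/(1+\mu)^2$. Then
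\begin{equation}\label{exact}
\rho(\Ob,\mu)=1+\frac{\mu^2}{N^2(1+\mu)}\sum_{k=1}^N\frac{N-1-d_k}{N+\mu d_k}.
\end{equation}

(ii) For every $\mu>-1$ and every pattern,
\begin{equation}\label{sandwich}
\Phi(1)\leqslant\rho(\Ob,\mu)\leqslant\Phi(\beta)\leqslant\Phi(1)+\frac{|\mu|^3}{2\min\{1,1+\mu\}^4N^2}.
\end{equation}

(iii) If $\mu=-1$ and $d_k\leqslant N-2$ for at least one $k$, then $\rho(\Ob,\mu)=\infty$.

The lower bounds hold already for the systems of Example \ref{ex}, with any $\gamma$ such that $(1-\gamma)^2=1+\mu$.
\end{Theorem}

The proof uses an elementary minimization and the values of Example \ref{ex}.

\begin{Lemma}\label{lem:min}
Let $a$ belong to a real Hilbert space, let $d\geqslant0$ be an integer, and let $t>0$ satisfy $N+\mu td>0$. Then
$$
\min_{v_1,\dots,v_d}\bigg\{\frac1t\sum_{j=1}^d|v_j|^2+\frac\mu N\Big|a+\sum_{j=1}^dv_j\Big|^2\bigg\}=\frac{\mu}{D_{td}}|a|^2,
$$
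and the minimum is attained at $v_1=\dots=v_d=-\mu ta/D_{td}$.
\end{Lemma}

\begin{proof}
The case $d=0$ is trivial. For a given sum $v$, the first term is least when the $v_j$ are equal. It remains to minimize $|v|^2/(td)+\frac\mu N|a+v|^2$. This function is strictly convex, and its gradient vanishes at $v=-\mu td\,a/D_{td}$.
\end{proof}

For $0<t<1$ and $0\leqslant d\leqslant N-1$, put $\psi_t(d)=1+\mu(1-t)/D_{t(d+1)}>0$.

\begin{Proposition}\label{prop:values}
Fix $r>0$, a pattern $\Ob$, and $\gamma$ with $(1-\gamma)^2=1+\mu$. Put $t=1/(1+r)$. In Example \ref{ex} and in its neutral version, respectively,
$$
\lim_{c\to\infty}V^\Ob=\sum_{k=1}^N\phi(td_k)\qquad\text{and}\qquad\lim_{c\to\infty}V^\Ob=(1-t)\sum_{k=1}^N\psi_t(d_k).
$$
For every $c$, the value $V^\Ob$ is at most its limit.
\end{Proposition}

\begin{proof}
For $q\in\R^N$ let
$$
\Psi_k(q)=|e_k+q|^2+\frac\mu N\Big(1+\sum_jq_j\Big)^2+r|q|^2.
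$$
Given a profile, put $q_{jk}=\E[Y_j\xi_k]$. Jensen's inequality, (\ref{x0}), and Bessel's inequality for $\xi_1,\dots,\xi_N$ give
\begin{equation}\label{bessel}
\J_{soc}\geqslant\sum_j\Big\{(\E Y_j+\sigma q_{jj})^2+\E\big(X_j-\gamma X^{(N)}\big)^2+r\E Y_j^2\Big\}\geqslant\sum_k\Psi_k(q_{1k},\dots,q_{Nk}).
\end{equation}
By Lemma \ref{lem:min}, the minimum of $\Psi_k$ over vectors supported in $S_k$ is $\phi(td_k)$. Take these minimizers, and set $Y_j=\sum_kq_{jk}\xi_k$ and $u_j=-Y_j\one_{[2,3]}$. This profile is admissible under $\Ob$ and gives equality in (\ref{bessel}). Hence $V^\Ob\leqslant\sum_k\phi(td_k)$.

Conversely, take an optimal profile under $\Ob$, which exists because $r>0$. It costs at most $\J_{soc}(0)=N+\mu$. By (\ref{bessel}), $\E Y_j^2$ and $\E Y_j+\sigma q_{jj}$ are bounded uniformly in $c$, so $q_{jj}\to0$.

Next let $j\notin S_k\cup\{k\}$, and let $v$ be the orthogonal projection of $e_k$ onto $O_j$, so that $|v|<1$. The process $\langle e_k-v,W\rangle$ is independent of the observations of $\A_j$. Therefore $\E[\mathcal E_k\mid\mathcal G_1^j]=\exp(-c\langle v,W(1)\rangle-c^2|v|^2/2)$. The variable $Y_j$ is $\mathcal G^j_1$-measurable, because the increments of the observations after time $1$ are independent of $\F_1$. It follows that
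$$
q_{jk}^2\leqslant\E Y_j^2\cdot\E\big(\E[\xi_k\mid\mathcal G^j_1]\big)^2=\E Y_j^2\cdot\frac{e^{c^2|v|^2}-1}{e^{c^2}-1}\longrightarrow0.
$$
Thus every limit point of the bounded vectors $(q_{1k},\dots,q_{Nk})$ is supported in $S_k$. Now (\ref{bessel}) gives the first limit.

In the neutral version the first term in braces in (\ref{bessel}) is absent. The same argument applies with supports in $S_k\cup\{k\}$. With $q'=q+te_k$ we have
$$
\Psi_k(q)=1-t+\frac{|q'|^2}t+\frac\mu N\Big(1-t+\sum_jq_j'\Big)^2,
$$
and by Lemma \ref{lem:min} the minimum over these supports is $(1-t)\psi_t(d_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:team}]
\emph{Step 1: lower bound.} Apply Proposition \ref{prop:values} to $\Ob$ and to the centralized pattern, for which all $d_k=N-1$. This gives $\rho\geqslant\Phi(1)$ for every $\mu\geqslant-1$. Under the hypothesis of (iii), as $r\downarrow0$ the denominator in $\Phi(1)$ tends to $0$ and the numerator has a positive limit. This proves (iii).

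\emph{Step 2: decomposition of the centralized optimum.} This step is valid for all $\mu\geqslant-1$. The values with $R+\epsilon I$ in place of $R$ decrease to the original values as $\epsilon\downarrow0$. So for upper bounds we may assume that $R$ is uniformly positive definite.

For a profile with trajectories $w_j$, put $y_j=P^{1/2}x_j$. Assumption \ref{A2} gives
$$
\sum_j|x_j-\Gamma_1x^{(N)}|_Q^2=\sum_j|x_j|^2_{Q-P}+\sum_j|y_j|^2+\frac\mu N\Big|\sum_jy_j\Big|^2.
$$
Hence, by Lemma \ref{lem:H}(i),
\begin{equation}\label{decomp}
\J_{soc}=\J^\emptyset+\sum_{I\neq\emptyset}\J^I,\qquad
\J^I=\sum_{j=1}^N\Big([w_j^I]_j^2+\|y_j^I\|^2\Big)+\frac\mu N\Big\|\sum_{j=1}^Ny_j^I\Big\|^2\geqslant0.
\end{equation}
Here $\J^\emptyset\geqslant0$ depends only on the means $\E x_j(\cdot)$ and $\E u_j(\cdot)$. It contains $\eta_1$ and the whole initial cost, since the $x_j(0)$ are deterministic.

From now on $(w_j)$ is the centralized optimum. It is unique by uniform convexity. By Assumption \ref{A1}(iii), it is therefore invariant under simultaneous relabelling of the agents and their noises. In particular $w_j^{\{k\}}$ is the same for all $j\neq k$, and the norms and inner products below do not depend on the labels. Put
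$$
\begin{gathered}
a=y_1^{\{1\}},\qquad b=y_2^{\{1\}},\qquad c_0=\J^\emptyset/N+[w_1^{\{1\}}]_1^2,\\
g=[w_2^{\{1\}}]_2^2+[w_2^{\{1,2\}}]_2^2,\qquad h=\|y_2^{\{1,2\}}\|^2.
\end{gathered}
$$
If $b=0$, then (\ref{decomp}) shows that the decentralized profile $(\E_{\{j\}}w_j)_j$ costs at most $V^c$, so $V^\Ob=V^c$. We therefore assume $b\neq0$.

\emph{Step 3: a lower bound for $V^c$.} Let $\mu>-1$. For vectors $v_1,\dots,v_N$ in a Hilbert space,
\begin{equation}\label{pair}
\sum_j|v_j|^2+\frac\mu N\Big|\sum_jv_j\Big|^2\geqslant\beta_-\big(|v_1|^2+|v_2|^2\big).
\end{equation}
This is obvious for $\mu\geqslant0$. For $\mu<0$, Lemma \ref{lem:min} bounds the left side below by $|v_1|^2+|v_2|^2+\mu|v_1+v_2|^2/D_{N-2}$, and $1+2\mu/D_{N-2}=\beta_-$. In the other direction, if $v_j=0$ for $j\geqslant3$, then the left side of (\ref{pair}) is at most $\beta_+(|v_1|^2+|v_2|^2)$.

Keep in (\ref{decomp}) only the sets $I\subseteq\{1,\dots,N\}$ with $|I|\leqslant2$, and apply (\ref{pair}) to each pair. We obtain
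\begin{equation}\label{Vc}
\frac{V^c}N\geqslant c_0+\|a\|^2+(N-1)\big(\|b\|^2+g+\beta_-h\big)+\frac\mu N\|a+(N-1)b\|^2.
\end{equation}

\emph{Step 4: a profile for $\Ob$.} Each agent in $S_k$ rescales its centralized response to $W_k$ by a factor $\theta_k$:
$$
\hat w_j=\E_{\{j\}}w_j+\sum_{k:\,j\in S_k}\theta_k\big(\E_{\{j,k\}}w_j-\E_{\{j\}}w_j\big).
$$
By Lemma \ref{lem:H}(ii) this is an affine combination of trajectories of $\A_j$, and its control is admissible under $\Ob$. Its $\emptyset$- and $\{j\}$-components are those of $w_j$. For $j\in S_k$, its $\{k\}$- and $\{j,k\}$-components are $\theta_k$ times those of $w_j$. All other components vanish. The last two kinds are rescaled together because the term $Cz_{jj}$ couples them. By (\ref{decomp}) and the upper bound stated after (\ref{pair}),
\begin{equation}\label{VO}
\frac{V^\Ob}N\leqslant c_0+\|a\|^2+\frac1N\sum_k\Big\{d_k\theta_k^2\big(\|b\|^2+g+\beta_+h\big)+\frac\mu N\|a+d_k\theta_kb\|^2\Big\}.
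\end{equation}

Put $r=(g+\beta_-h)/\|b\|^2\geqslant0$, so that $g+\beta_+h\leqslant\beta r\|b\|^2$. Write $a=\alpha b/\|b\|+a_\perp$ with $a_\perp\perp b$, and let $c_1=c_0+(1+\mu/N)\|a_\perp\|^2\geqslant0$. Apply Lemma \ref{lem:min} in $\R$ to (\ref{Vc}) with $t=1/(1+r)$. In (\ref{VO}), choose $\theta_k\|b\|$ to be the minimizer in that lemma for $d=d_k$ and $t=1/(1+\beta r)$. The result is
$$
\frac{V^c}N\geqslant c_1+\alpha^2\phi\Big(\frac{N-1}{1+r}\Big),\qquad
\frac{V^\Ob}N\leqslant c_1+\frac{\alpha^2}N\sum_k\phi\Big(\frac{d_k}{1+\beta r}\Big).
$$
By continuity, the supremum defining $\Phi(\beta)$ may include $r=0$. Hence $V^\Ob\leqslant\Phi(\beta)V^c$.

\emph{Step 5: end of the proof of (ii).} Let $m=\min\{1,1+\mu\}$. Then $\phi\geqslant m$, $|\phi'|\leqslant\mu^2/(mN)^2$ and $\beta-1=2|\mu|/(mN)$. Moreover,
$$
0\leqslant\frac{d_k}{1+r}-\frac{d_k}{1+\beta r}\leqslant\frac{N(\beta-1)r}{(1+r)^2}\leqslant\frac{|\mu|}{2m}.
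$$
These bounds give the last inequality in (\ref{sandwich}).

\emph{Step 6: proof of (i).} We claim that each $d=d_k$ satisfies
\begin{equation}\label{cond}
\beta d\,D_{N-1}D_N\leqslant(N-1)D_dD_{d+1}.
\end{equation}
If $\mu\leqslant0$, then $\beta D_N=D_{N-2}\leqslant D_d$ and $D_{N-1}\leqslant D_{d+1}$, because $d\leqslant N-2$. If $\mu>0$ and $d\geqslant1$, the left side is at most $D_2\,d(1+\mu)^2N\leqslant D_{d+1}(N-1)D_d$. The case $d=0$ is trivial. This proves the claim.

Direct calculation gives, for $s\geqslant0$,
$$
\frac{\phi(d/(1+s))}{\phi(d)}=1+\frac{\mu^2ds}{D_{d+1}(D_d+Ns)}.
$$
Consequently the inequality
\begin{equation}\label{mono}
\frac{\phi(d/(1+\beta r))}{\phi((N-1)/(1+r))}\leqslant\frac{\phi(d)}{\phi(N-1)}
\end{equation}
holds as soon as
$$
\beta d\,D_N(D_{N-1}+Nr)\leqslant(N-1)D_{d+1}(D_d+N\beta r).
$$
The constant terms are correctly ordered by (\ref{cond}). So are the coefficients of $r$, because
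$$
(N-1)D_{d+1}-dD_N=(N+\mu)(N-1-d)\geqslant0.
$$
Averaging (\ref{mono}) over $k$, and letting $r\downarrow0$ in $\Phi(1)$, we find
$$
\Phi(\beta)\leqslant\frac1N\sum_k\frac{\phi(d_k)}{\phi(N-1)}\leqslant\Phi(1).
$$
By (\ref{sandwich}), $\rho$ equals the middle term. Since $\phi(d)/\phi(N-1)=1+\mu^2(N-1-d)/(D_dD_N)$, this is (\ref{exact}).
\end{proof}

\begin{Remark}
Inexact information has no worst-case value. Suppose that every agent observes, besides its own noise, all the processes $W_k+\tau W_{N+k}$ for an arbitrarily small fixed $\tau\neq0$. Then all $d_k=0$, so $\rho$ is the same as with no communication. The same is true for $N\geqslant3$ if the shared signal is $W_1+\dots+W_N$. Signals designed for the given system, such as the state average used in \cite{AM16}, are not covered by our lower bound.
\end{Remark}

\begin{Remark}
In dimension two the lower bound needs neither a large $C$ nor non-Gaussian terminal data, provided each $O_j$ is spanned by coordinate vectors. Take the neutral version of Example \ref{ex} with $\xi_k=W_k(1)$, and fix any $\epsilon\neq0$. Add a second coordinate $x_k'$ with terminal value $0$ and generator $\epsilon\one_{[0,1)}z_{kk}$, where $z_{kk}$ belongs to the first coordinate. Charge only $L(x_k'(0)+\epsilon)^2$ for it. Since $x_k'(0)=-\epsilon\E[X_kW_k(1)]$, this charge equals $L\epsilon^2q_{kk}^2$. By independence, $q_{jk}=0$ for $j\notin S_k\cup\{k\}$. Letting $L\to\infty$ in the proof of Proposition \ref{prop:values} again gives the limit $\sum_k\phi(td_k)$.
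\end{Remark}

The next result shows that for $\mu>1$ some restriction on the degrees in Theorem \ref{thm:team}(i) is necessary.

\begin{Corollary}
Fix $\mu>-1$. Let $N\to\infty$ along patterns with $d_1=\dots=d_N=d$ and $d/N\to p\in[0,1]$. Then
$$
N\big(\rho(\Ob,\mu)-1\big)\longrightarrow
\begin{cases}
\dfrac{\mu^2(1-p)}{(1+\mu)(1+\mu p)},&\mu^2p\leqslant1,\\[3mm]
\mu\,\dfrac{1-\sqrt p}{1+\sqrt p},&\mu^2p>1.
\end{cases}
$$
\end{Corollary}

\begin{proof}
By (\ref{sandwich}) we may replace $\rho$ by $\Phi(1)$. Uniformly in $t=1/(1+r)\in[0,1]$,
$$
N\Big(\frac{\phi(td)}{\phi(t(N-1))}-1\Big)=\frac{N\mu^2t(N-1-d)}{D_{td}D_{t(N-1)+1}}\longrightarrow\frac{\mu^2t(1-p)}{(1+\mu pt)(1+\mu t)}.
$$
The limit is largest at $t=1$ if $\mu^2p\leqslant1$. Otherwise $\mu>1$, and it is largest at $t=1/(\mu\sqrt p)$.
\end{proof}

\subsection{Comparison with the classical backward problem}

In a neutral system an agent can copy, at the same cost, the response of the others to its own noise. This rules out the mechanism of Example \ref{ex}, and the worst-case ratio can be found with no restriction on the pattern.

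\begin{Theorem}\label{thm:neutral}
For every $N\geqslant2$, every $\mu\geqslant-1$ and every observation pattern,
\begin{equation}\label{rho0}
\rho_0(\Ob,\mu)=1+\sup_{r>0}\ \frac{\mu^2r}{N(D_1r+D_N)}\sum_{k=1}^N\frac{N-1-d_k}{Nr+D_{d_k+1}}.
\end{equation}
The lower bound holds already for the neutral version of Example \ref{ex}.
\end{Theorem}

\begin{proof}
With $t=1/(1+r)$, direct calculation gives
$$
\frac{\psi_t(d)}{\psi_t(N-1)}=1+\frac{\mu^2r(N-1-d)}{(Nr+D_{d+1})(D_1r+D_N)}.
$$
So the right side of (\ref{rho0}) is $\sup_{0<t<1}\frac1N\sum_k\psi_t(d_k)/\psi_t(N-1)$, and Proposition \ref{prop:values} gives the lower bound.

For the upper bound we start from Step 2 of the proof of Theorem \ref{thm:team}, with $R$ uniformly positive definite and $b\neq0$. For a tuple $w$ with state entry $x$, put $Lw=P^{1/2}x$ and $\tn{w}^2=[w]^2+\|Lw\|^2$. Let $\omega_k$ be the common value of $w_j^{\{k\}}$, $j\neq k$, normalized so that $\tn{\omega_k}=1$. By Lemma \ref{lem:H}(iii) it is a null trajectory. It is nonzero, so its control is nonzero. Hence $t:=\|L\omega_k\|^2$ lies in $(0,1)$.

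Decompose orthogonally, first for $\tn{\cdot}$ and then for $\|\cdot\|$:
$$
w_k^{\{k\}}=v_k+\tau\omega_k,\qquad Lv_k=\alpha\,L\omega_k/\sqrt t+a_k^\perp.
$$
The numbers $t$, $\tau$, $\alpha$, $\tn{v_k}$ and $\|a_k^\perp\|$ do not depend on $k$. For every real $s$,
$$
\tn{v_k}^2+s^2=\tn{v_k+s\omega_k}^2\geqslant\|L(v_k+s\omega_k)\|^2=\|a_k^\perp\|^2+(\alpha+s\sqrt t)^2.
$$
Taking $s=\alpha\sqrt t/(1-t)$ gives $\tn{v_k}^2\geqslant\|a_k^\perp\|^2+\alpha^2/(1-t)$. Therefore
$$
c_2:=\tn{v_k}^2+\frac\mu N\|a_k^\perp\|^2-\frac{\alpha^2}{1-t}\geqslant0.
$$

Consider any profile in which the $\{k\}$-component of agent $\A_j$ is $\one_{\{j=k\}}v_k+q_{jk}\omega_k$, with real $q_{jk}$. The centralized optimum has this form. For such a profile,
$$
\J^{\{k\}}=c_2+\frac{\alpha^2}{1-t}+\sum_jq_{jk}^2+\frac\mu N\Big(\alpha+\sqrt t\sum_jq_{jk}\Big)^2.
$$
By Lemma \ref{lem:min}, the minimum over coefficients supported on a given set of $d+1$ agents is $c_2+\frac{\alpha^2}{1-t}\psi_t(d)$. Taking $d=N-1$, we obtain
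$$
V^c\geqslant\J^\emptyset+Nc_2+\frac{\alpha^2}{1-t}N\psi_t(N-1).
$$

Now take the minimizing coefficients supported on $S_k\cup\{k\}$, and set
$$
\hat w_j=\E_{\{j\}}w_j-\tau\omega_j+\sum_kq_{jk}\omega_k.
$$
This is a trajectory of $\A_j$, because the $\omega_k$ are null trajectories, and it is admissible under $\Ob$. It has the same $\emptyset$-component as $w_j$ and no component with $|I|\geqslant2$. Hence
$$
V^\Ob\leqslant\J^\emptyset+Nc_2+\frac{\alpha^2}{1-t}\sum_k\psi_t(d_k).
$$
Comparing the bounds for $V^c$ and $V^\Ob$ proves the theorem.
\end{proof}

For the information structure of \cite{SS25}, the two theorems take the following form.

\begin{Corollary}\label{cor:dec}
Let $N\geqslant2$, $\mu\geqslant-1$ and $\lambda=\sqrt{1+\mu}$, so that $\lambda=|1-\gamma|$ when $\Gamma_1=\gamma I_n$. If all $d_k=0$, and in particular for the decentralized pattern, then
\begin{equation}\label{dec}
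\rho=1+\frac{N-1}{N^2}\Big(\lambda-\frac1\lambda\Big)^2,\qquad
\rho_0=1+\frac{(N-1)(\lambda-1)^2}{(N+\lambda-1)^2},
\end{equation}
where $\rho=\infty$ for $\lambda=0$. We always have $\rho_0\leqslant N$, and $\rho_0\leqslant N/(N-1)$ if $\lambda\leqslant1$.
\end{Corollary}

\begin{proof}
The first formula follows from Theorem \ref{thm:team}(i) and (iii). The second follows from (\ref{rho0}), from $\mu=(\lambda-1)(\lambda+1)$, and from
$$
\inf_{r>0}\frac{(D_1r+D_N)(Nr+D_1)}r=\big(D_1+\sqrt{ND_N}\big)^2=(\lambda+1)^2(N+\lambda-1)^2.
$$
Finally, $|\lambda-1|/(N+\lambda-1)$ is at most $1$, and it is at most $1/(N-1)$ for $\lambda\leqslant1$.
\end{proof}

\begin{Remark}
For $V^d$ the sign condition in Assumption \ref{A2} can be removed. Suppose that $\mu_1Q\leqslant-Q_\Gamma\leqslant\mu_2Q$ with $-1<\mu_1<\mu_2$. Then $Q=P_1+P_2$ and $-Q_\Gamma=\mu_1P_1+\mu_2P_2$ with $P_1,P_2\geqslant0$. Replace each $w_k$ by $\E_{\{k\}}w_k$, and let $\phi_i$ be the function $\phi$ for $\mu_i$. By Lemma \ref{lem:min}, the part of the $\{k\}$-component of the cost with weight $P_i$ is at least $\phi_i(N-1)\|x_k^{\{k\}}\|_{P_i}^2$ before the replacement. It equals $\phi_i(0)\|x_k^{\{k\}}\|_{P_i}^2$ afterwards, and no other term increases. So $V^d\leqslant\max\{\rho_1,\rho_2\}V^c$, where $\rho_i$ is the first constant in (\ref{dec}) for $\mu_i$.
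\end{Remark}

\section{Numerical examples}

We take $N=30$, the population size in the simulation of \cite{SS25}, where $\gamma=0.5$. The table lists the sharp factors of Corollary \ref{cor:dec} and Theorem \ref{thm:gameup}, rounded to four decimals.

\begin{center}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{Team} & \multicolumn{2}{c}{Game}\\
$\gamma$ & general & neutral & general & neutral\\\hline
$-1$ & 1.0725 & 1.0302 & 1.0302 & 1.0075\\
$0.5$ & 1.0725 & 1.0083 & 1.0083 & 1.0021\\
$0.9$ & 4.1581 & 1.0277 & 1.0277 & 1.0069\\
$1$ & $\infty$ & 1.0345 & 1.0345 & 1.0085
\end{tabular}
\end{center}

Moderate values of $c$ already come close to the worst case. In Example \ref{ex}, symmetry and orthogonal projection show that the decentralized optimum has the form $Y_k=m+q\xi_k$. Minimizing over $m$ and $q$ gives
$$
\frac{V^d}N=\Big(\frac1{\phi(0)}+\frac1\Lambda\Big)^{-1},\qquad\Lambda=r+\sigma^2\,\frac{1+\mu+r}{2+\mu+r}.
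$$
For $\gamma=0.9$, $c=3$ and $r=0.001$ this yields $V^d/N>0.956$. Proposition \ref{prop:values} gives $V^c/N\leqslant\phi(29/1.001)<0.2493$. The exact decentralized optimum thus costs more than $3.8$ times the centralized one. For the same $N$ and $\gamma$, no neutral system loses more than $2.8\%$.

\section{Conclusion}

For identical backward LQ agents with nonnegative weights and coupling $\gamma x^{(N)}$, we have found the best guarantees against full information for the decentralized social optimum and, when $\gamma\neq N$, for symmetric decentralized equilibria. The private integrand in the generator changes these guarantees. For consensus teams it turns the factor $N/(N-1)$ into an infinite one, even when only one private noise is hidden from one agent.

Three questions remain open. (i) For $\mu>-1$ outside the cases of Theorem \ref{thm:team}(i), we have determined the ratio only up to $O(N^{-2})$, and its exact value may depend on more than the numbers $d_k$. (ii) Our extremal systems have piecewise constant coefficients, and we do not know the sharp constants for scalar time-invariant systems. (iii) A state average in the generator is not covered, since Lemma \ref{lem:H}(ii) is then no longer available.

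\begin{thebibliography}{99}

\bibitem{AM16} J. Arabneydi, A. Mahajan, Linear quadratic mean field teams: optimal and approximately optimal decentralized solutions. arXiv:1609.00056.

\bibitem{BZ11} T. Ba\c{s}ar, Q. Zhu, Prices of anarchy, information, and cooperation in differential games. \emph{Dyn. Games Appl.}, 1 (2011), 50--73.

\bibitem{CGT19} R. Carmona, C. V. Graves, Z. Tan, Price of anarchy for mean field games. arXiv:1802.04644.

\bibitem{ES81} B. Efron, C. Stein, The jackknife estimate of variance. \emph{Ann. Statist.}, 9 (1981), 586--596.

\bibitem{FLJ13} F. Farokhi, C. Langbort, K. H. Johansson, Optimal structured static state-feedback control design with limited model information for fully-actuated systems. arXiv:1112.3839.

\bibitem{GHW26} S. Gao, Y. Hu, J. Wen, Sharp propagation of chaos for mean-field backward stochastic differential equations. arXiv:2609.15798.

\bibitem{H48} W. Hoeffding, A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19 (1948), 293--325.

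\bibitem{HWW16} J. Huang, S. Wang, Z. Wu, Backward mean-field linear-quadratic-Gaussian (LQG) games: full and partial information. \emph{IEEE Trans. Automat. Control}, 61 (2016), 3784--3796.

\bibitem{HCM12} M. Huang, P. E. Caines, R. P. Malham\'e, Social optima in mean field LQG control: centralized and decentralized strategies. \emph{IEEE Trans. Automat. Control}, 57 (2012), 1736--1751.

\bibitem{HMC06} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6 (2006), 221--252.

\bibitem{HY21a} M. Huang, X. Yang, Linear quadratic mean field social optimization: asymptotic solvability and decentralized control. arXiv:2012.15468.

\bibitem{HY21b} M. Huang, X. Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168.

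\bibitem{JL23} J. Jackson, D. Lacker, Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901.

\bibitem{LZ19} D. Lacker, T. Zariphopoulou, Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Math. Finance}, 29 (2019), 1003--1038.

\bibitem{LL07} J.-M. Lasry, P.-L. Lions, Mean field games. \emph{Jpn. J. Math.}, 2 (2007), 229--260.

\bibitem{LZ01} A. E. B. Lim, X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations. \emph{SIAM J. Control Optim.}, 40 (2001), 450--474.

\bibitem{PY91} C. H. Papadimitriou, M. Yannakakis, On the value of information in distributed decision-making. \emph{Proc. 10th ACM Symposium on Principles of Distributed Computing}, 1991, 61--64.

\bibitem{PP90} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.}, 14 (1990), 55--61.

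\bibitem{R62} R. Radner, Team decision problems. \emph{Ann. Math. Statist.}, 33 (1962), 857--881.

\bibitem{SS24} Y. Si, J. Shi, Backward linear-quadratic mean field stochastic differential games: a direct method. arXiv:2411.18891.

\bibitem{SS25} Y. Si, J. Shi, Decentralized strategies for backward linear-quadratic mean field games and teams. arXiv:2501.04717.

\bibitem{WZFL23} B.-C. Wang, H. Zhang, M. Fu, Y. Liang, Decentralized strategies for finite population linear-quadratic-Gaussian games and teams. arXiv:2206.05754.

\end{thebibliography}

\end{document}
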